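\documentclass{article}
\usepackage[letterpaper,textheight=9in,textwidth=6in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\OS}{\mathrm{OS}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{One-step differentiation through warm starts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-step differentiation estimates the Jacobian of a fixed point by
differentiating only the last iteration of the algorithm that computes it.
Bolte, Pauwels and Vaiter bounded its error using the implicit function theorem
followed by a resolvent estimate. We show that their bound comes directly from
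Banach's a priori estimate for one warm-started iteration, divided by the
parameter increment. The same inequality, for more iterations, shows that the
Jacobian exists. This gives a short and complete proof, with the original
hypotheses and constants, which uses no implicit function theorem and no matrix
inverse. The results for superlinear algorithms and for hypergradients are
recovered as well.
\end{abstract}

\section{Introduction}

Hyperparameter tuning and the training of implicit networks require the
derivative of a fixed point $\bar x(\theta)=F(\bar x(\theta),\theta)$ with
respect to a parameter $\theta$. A cheap estimate is obtained by running the
iteration and differentiating its last step only. The main result of Bolte,
Pauwels and Vaiter \cite[Corollary~1]{BPV} bounds the error of this
\emph{one-step estimator} by two terms, one governed by the contraction factor
of $F$ and the other by the distance to the fixed point. Their proof first
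computes the exact Jacobian. With $A=J_xF$ and $B=J_\theta F$ at the fixed point,
the matrix $I-A$ is invertible and the implicit function theorem gives
$J_\theta\bar x=(I-A)^{-1}B$. A resolvent identity and a bound on $(I-A)^{-1}$
then compare this matrix with $B$.

\paragraph{Contributions.}
We prove the same result without computing the exact Jacobian. Change the
parameter from $\theta$ to $\theta+h$ and restart the algorithm at the old
solution $\bar x(\theta)$. If $F$ is a $\rho$-contraction in $x$ and is
$L_F$-Lipschitz in $\theta$, the first step has length at most $L_F\|h\|$. All
later steps together therefore have length at most $\rho L_F\|h\|/(1-\rho)$. The
one-step estimator at $\bar x(\theta)$ is the derivative of the first step, so
dividing by $\|h\|$ bounds its error.

This is the content of Lemma~\ref{lem:warm} and Corollary~\ref{cor:main}. The
original proof is already brief once the implicit function theorem is granted.
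The simplification is that one inequality, with a two-line proof, replaces both
that theorem and the matrix lemma (Table~\ref{tab:compare}). For completeness,
we also derive \cite[Corollaries~2--4]{BPV} in
Corollaries~\ref{cor:super} and~\ref{cor:bilevel}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Step & Proof in \cite{BPV} & This paper\\
\midrule
Fixed point exists & Banach's theorem & Banach's theorem\\
Jacobian exists & $I-A$ invertible, implicit function theorem
  & \eqref{eq:warm} with $K\to\infty$\\
Exact Jacobian & $(I-A)^{-1}B$ & not needed\\
Error bound & resolvent identity, bound on $(I-A)^{-1}$
  & \eqref{eq:warm} with $K=1$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\paragraph{Related works.}
The analysis of derivatives of iterative processes goes back at least to
\cite{Gilbert}. The truncation bounds known to us all differentiate first and
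estimate matrices afterwards. They use the resolvent, as in \cite[Lemma~2]{BPV}
and \cite[Lemma~1]{Davy}, the tail of a Neumann series
\cite[Appendix~B.4]{Movahedi}, or a recursion on derivative errors together with
the implicit function theorem \cite{Mehmood}. The bounds of
\cite[Proposition~3.1]{Shaban} and \cite[Lemma~A.1]{Pethick} sum products of
Jacobians, and measure the distance to the fully unrolled derivative.

The ingredients of our proof have precedents. Wu Fung et al.\ \cite{JFB}, who
call the method Jacobian-free backpropagation, already interpret it as
differentiating an iteration started at its fixed point, and \cite{Mehmood}
relates warm starts to truncation. The case $K=0$ of Lemma~\ref{lem:warm} is the
classical argument for continuous dependence of fixed points, see for instance
\cite[Lemma~A.1]{Berger}. That differentiability at a point survives limits in
the norm $\sup_{h\ne0}\|u(h)\|/\|h\|$ is the principle behind the Lipschitz jets
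of Hirsch, Pugh and Shub \cite{HPS}. Another direct proof of differentiability,
which uses a Neumann series, is \cite[Theorem~7.2]{Arora}. Our contribution is
to read both the bound of \cite{BPV} and the existence of the Jacobian from the
warm-start inequality.

\section{One-step differentiation}

\subsection{Contractions and the one-step estimator}

Let $F\colon\RR^n\times\RR^m\to\RR^n$. We write $F_\theta=F(\cdot,\theta)$,
denote its $K$-th iterate by $F_\theta^K$, and denote the partial Jacobians of
$F$ by $J_xF$ and $J_\theta F$. Given a starting point $x_0(\theta)$, the
algorithm and its one-step estimator are defined for $k\ge1$ by
\begin{equation}\label{eq:algo}
 x_k(\theta)=F(x_{k-1}(\theta),\theta),\qquad
 J^{\OS}x_k(\theta)=J_\theta F(x_{k-1}(\theta),\theta).
\end{equation}
We work under the standing assumption of \cite{BPV}.

\begin{assumption}[Contraction]\label{ass:contraction}
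The map $F$ is $C^1$. There are a nonempty closed convex set $\X\subset\RR^n$ and
$\rho\in[0,1)$ such that $F(x,\theta)\in\X$ and $\|J_xF(x,\theta)\|_\op\le\rho$
for all $(x,\theta)\in\X\times\RR^m$.
\end{assumption}

We recall Banach's theorem \cite{Banach} with its usual proof.

\begin{lemma}[A priori estimate]\label{lem:banach}
Under Assumption~\ref{ass:contraction}, each $F_\theta$ has exactly one fixed
point $\bar x(\theta)$ in $\X$, and for all $x\in\X$ and $K\ge0$,
\[
 \|F_\theta^K(x)-\bar x(\theta)\|\le\frac{\rho^K}{1-\rho}\,\|F_\theta(x)-x\|.
\]
\end{lemma}

\begin{proof}
By the mean value inequality, $F_\theta$ is $\rho$-Lipschitz on $\X$. Hence it
has at most one fixed point there, and
$\|F_\theta^{j+1}(x)-F_\theta^j(x)\|\le\rho^j\|F_\theta(x)-x\|$. The iterates
thus converge in $\X$, their limit is fixed by continuity, and summing over
$j\ge K$ gives the estimate.
\end{proof}

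\subsection{Approximation analysis for linearly convergent algorithms}

The whole analysis rests on the next inequality.

\begin{lemma}[Warm start]\label{lem:warm}
Under Assumption~\ref{ass:contraction}, let $F(x,\cdot)$ be $L_F$-Lipschitz for
every $x\in\X$. Fix $\theta$ and set $z_K(h)=F_{\theta+h}^K(\bar x(\theta))$.
Then, for all $h\in\RR^m$ and $K\ge0$,
\begin{equation}\label{eq:warm}
 \|z_K(h)-\bar x(\theta+h)\|\le c_K\|h\|,
 \qquad\text{where } c_K=\frac{\rho^KL_F}{1-\rho}.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:banach} to $F_{\theta+h}$ and $x=\bar x(\theta)$, for which
$\|F_{\theta+h}(x)-x\|=\|F(x,\theta+h)-F(x,\theta)\|\le L_F\|h\|$.
\end{proof}

To pass to Jacobians we need only their definition. If a map $u$ is
differentiable at $0$, then
\begin{equation}\label{eq:divide}
 \|u(h)\|\le c\|h\|\ \text{ for all } h
 \quad\Longrightarrow\quad \|Ju(0)\|_\op\le c,
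\end{equation}
because $u(0)=0$ and $Ju(0)v=\lim_{t\to0}u(tv)/t$.

\begin{corollary}[{Main result, \cite[Corollary~1]{BPV}}]\label{cor:main}
Under Assumption~\ref{ass:contraction}, let $F(x,\cdot)$ be $L_F$-Lipschitz for
every $x$, and let $J_\theta F(\cdot,\theta)$ be $L_J$-Lipschitz in operator norm
for every $\theta$. Then $\bar x$ is differentiable and, for all
$\theta\in\RR^m$ and $k\ge1$,
\begin{equation}\label{eq:main}
 \|J^{\OS}x_k(\theta)-J_\theta\bar x(\theta)\|_\op
 \le\frac{\rho L_F}{1-\rho}+L_J\|x_{k-1}(\theta)-\bar x(\theta)\|.
\end{equation}
\end{corollary}

\begin{proof}
\emph{The bound holds wherever the Jacobian exists.} Since
$z_1(h)=F(\bar x(\theta),\theta+h)$, applying \eqref{eq:divide} to
\eqref{eq:warm} with $K=1$ gives
\[
 \|J_\theta F(\bar x(\theta),\theta)-J_\theta\bar x(\theta)\|_\op
 \le\frac{\rho L_F}{1-\rho}.
\]
Replacing $\bar x(\theta)$ by $x_{k-1}(\theta)$ in the first matrix changes it by
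at most $L_J\|x_{k-1}(\theta)-\bar x(\theta)\|$.

\smallskip
\emph{The Jacobian exists at every $\theta$.} Each $z_K$ is a composition of
$C^1$ maps, so $z_K(h)=\bar x(\theta)+D_Kh+o(\|h\|)$ with $D_K=Jz_K(0)$. By
\eqref{eq:warm}, $\|z_K(h)-z_N(h)\|\le(c_K+c_N)\|h\|$, so \eqref{eq:divide}
gives $\|D_K-D_N\|_\op\le c_K+c_N$. As $c_K\to0$, the matrices $D_K$ converge to
some $D$. For each fixed $K$, \eqref{eq:warm} yields
\[
 \limsup_{h\to0}\frac{\|\bar x(\theta+h)-\bar x(\theta)-Dh\|}{\|h\|}
 \le c_K+\|D_K-D\|_\op .
\]
The right-hand side tends to $0$ as $K\to\infty$, so $D$ is the Jacobian of
$\bar x$ at $\theta$.
\end{proof}

The proof of the main result is now complete. The rest of the paper records
by-products.

\begin{remark}[Several steps and $C^1$ regularity]
The matrix $D_K$ is the $K$-step estimator evaluated at the fixed point, and
\eqref{eq:warm} and \eqref{eq:divide} give
$\|D_K-J_\theta\bar x(\theta)\|_\op\le c_K$ for all $K$ and $\theta$. Since $D_K$
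is a partial Jacobian of the $C^1$ map $(x,\eta)\mapsto F_\eta^K(x)$ at
$(\bar x(\theta),\theta)$, it is continuous in $\theta$. Hence so is its uniform
limit, and $\bar x$ is $C^1$, as stated in \cite[Lemma~1]{BPV}.
\end{remark}

\begin{remark}[Comparison with implicit differentiation]
One can shorten the matrix proof by taking norms in
$J_\theta\bar x=AJ_\theta\bar x+B$ instead of solving this equation. That
shortcut still needs a separate proof that $\bar x$ is differentiable, and it
needs the matrix $A$. Our proof of the bound differentiates nothing with respect
to $x$. Indeed, suppose only that each $F_\theta$ is a $\rho$-contraction of $\X$
and each $F(x,\cdot)$ is differentiable, with $L_F$ and $L_J$ as above. Both
lemmas and the first part of the proof apply unchanged, so \eqref{eq:main} holds
wherever $\bar x$ is differentiable. This is the case almost everywhere by
Rademacher's theorem, since \eqref{eq:warm} with $K=0$ says that $\bar x$ is
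Lipschitz. An example is the layer $F(x,\theta)=W\max(x,0)+\theta$ with
$\|W\|_\op\le\rho$.
\end{remark}

\begin{example}[Equality]
For $n=m=1$, $\X=\RR$ and $F(x,\theta)=\rho x+L_F\theta$, we have
$\bar x(\theta)=L_F\theta/(1-\rho)$, $J^{\OS}x_k(\theta)=L_F$ and $L_J=0$. Both
\eqref{eq:warm} and \eqref{eq:main} are then equalities.
\end{example}

\subsection{Superlinear and quadratic algorithms}

For fast algorithms, the contraction factor seen by the warm start tends to zero
with $h$. A single step then gives both the existence and the value of the
Jacobian.

\begin{assumption}[Vanishing Jacobian]\label{ass:super}
The map $F$ is $C^1$, each $F_\theta$ has a unique fixed point $\bar x(\theta)$,
and $J_xF(\bar x(\theta),\theta)=0$. For every $x\in\RR^n$, the iterates
$F_\theta^k(x)$ converge to $\bar x(\theta)$, locally uniformly in $\theta$.
\end{assumption}

\begin{corollary}[{\cite[Corollaries~2 and~3]{BPV}}]\label{cor:super}
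Under Assumption~\ref{ass:super}, $\bar x$ is differentiable and
\[
 J_\theta\bar x(\theta)=J_\theta F(\bar x(\theta),\theta)
 =\lim_{k\to\infty}J^{\OS}x_k(\theta).
\]
If moreover the joint Jacobian $J_{(x,\theta)}F(\cdot,\theta)$ is
$L_J$-Lipschitz in operator norm, then the errors
$e_k=\|x_k(\theta)-\bar x(\theta)\|$ satisfy, for all $k\ge1$,
\[
 \|J^{\OS}x_k(\theta)-J_\theta\bar x(\theta)\|_\op\le L_Je_{k-1},
 \qquad e_k\le\frac{L_J}{2}e_{k-1}^2 .
\]
\end{corollary}

\begin{proof}
The map $\bar x$ is continuous, as a locally uniform limit of continuous maps.
So the maximum $r(h)$ of $\|J_xF(\cdot,\theta+h)\|_\op$ on the segment
$[\bar x(\theta),\bar x(\theta+h)]$ tends to $0$ with $h$. Set
$z_1(h)=F(\bar x(\theta),\theta+h)$ and $d(h)=\|z_1(h)-\bar x(\theta+h)\|$. The
mean value inequality gives
\[
 d(h)\le r(h)\|\bar x(\theta)-\bar x(\theta+h)\|
 \le r(h)\big(\|z_1(0)-z_1(h)\|+d(h)\big).
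\]
Since $\|z_1(0)-z_1(h)\|=O(\|h\|)$, we get $d(h)=o(\|h\|)$. Thus $\bar x$ is
differentiable at $\theta$, with Jacobian
$Jz_1(0)=J_\theta F(\bar x(\theta),\theta)$.

We conclude as in \cite{BPV}. The limit follows from the continuity of
$J_\theta F$, and the first inequality from its Lipschitz continuity in $x$. For
the second, integrate $J_xF(\cdot,\theta)$ along
$t\mapsto\bar x(\theta)+t(x_{k-1}(\theta)-\bar x(\theta))$, where its norm is at
most $L_Jte_{k-1}$. This gives $e_k\le\int_0^1L_Jte_{k-1}^2\,dt$.
\end{proof}

\section{Hypergradients for bilevel problems}\label{sec:bilevel}

In bilevel optimization one minimizes $g\circ\bar x$ for an outer objective
$g\colon\RR^n\to\RR$. Backpropagating through the last iteration returns
$J^{\OS}x_k(\theta)^T\nabla g(x_k(\theta))$ in place of the gradient.
Corollary~\ref{cor:main} controls the resulting error; the deduction is in
Appendix~\ref{app:bilevel}.

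\begin{corollary}[{\cite[Corollary~4]{BPV}}]\label{cor:bilevel}
In the setting of Corollary~\ref{cor:main}, let $g$ be $C^1$ and
$l_g$-Lipschitz, with $l_\nabla$-Lipschitz gradient. Then, for $k\ge1$ and with
$e_k=\|x_k(\theta)-\bar x(\theta)\|$,
\[
 \big\|\nabla(g\circ\bar x)(\theta)
   -J^{\OS}x_k(\theta)^T\nabla g(x_k(\theta))\big\|
 \le\frac{\rho L_Fl_g}{1-\rho}+L_Jl_g\,e_{k-1}+L_Fl_\nabla\,e_k .
\]
\end{corollary}

\section{Conclusion}

At the fixed point, the error of one-step differentiation measures the distance
that a warm-started algorithm has left to travel after its first step, per unit
change of the parameter. Banach's estimate bounds this distance, and the theorem
of Bolte, Pauwels and Vaiter follows, existence of the Jacobian included. The
bound needs no smoothness in the state variable. We have not treated maps that
are also nonsmooth in the parameter: \eqref{eq:warm} still holds for them, but
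the output of automatic differentiation need no longer be a limit of difference
quotients.

\begin{thebibliography}{99}

\bibitem{Arora}
S.~Arora, H.~Browne, and D.~Daners.
An alternative approach to Fr\'echet derivatives.
arXiv:1910.11531, 2019.

\bibitem{Banach}
S.~Banach.
Sur les op\'erations dans les ensembles abstraits et leur application aux
\'equations int\'egrales.
\emph{Fundamenta Mathematicae}, 3:133--181, 1922.

\bibitem{Berger}
P.~Berger and B.~Reinke.
Parametric linearization of skew products.
arXiv:2210.05256, 2022.

\bibitem{BPV}
J.~Bolte, E.~Pauwels, and S.~Vaiter.
One-step differentiation of iterative algorithms.
arXiv:2305.13768, version of May 2023.

\bibitem{Davy}
L.~Davy, L.~M. Brice\~no-Arias, and N.~Pustelnik.
Restarted contractive operators to learn at equilibrium.
arXiv:2506.13239, 2025.

\bibitem{Gilbert}
J.~C. Gilbert.
Automatic differentiation and iterative processes.
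\emph{Optimization Methods and Software}, 1(1):13--21, 1992.

\bibitem{HPS}
M.~W. Hirsch, C.~C. Pugh, and M.~Shub.
\emph{Invariant Manifolds}.
Lecture Notes in Mathematics 583, Springer, 1977.

\bibitem{Mehmood}
S.~Mehmood, F.~Knoll, and P.~Ochs.
Understanding the curse of unrolling.
arXiv:2602.19733, 2026.

\bibitem{Movahedi}
S.~Movahedi, V.~Milovanovi\'c, S.~L. Feigin, A.~Theus, T.~Hofmann, V.~Boeva,
T.~K. Rusch, and A.~Orvieto.
Fixed-point reasoners: stable and adaptive deep looped transformers.
arXiv:2606.18206, 2026.

\bibitem{Pethick}
T.~Pethick.
How to build and train your recurrent-depth model: a fixed-point perspective.
arXiv:2611.31513, 2026.

\bibitem{Shaban}
A.~Shaban, C.-A. Cheng, N.~Hatch, and B.~Boots.
Truncated back-propagation for bilevel optimization.
In \emph{AISTATS}, 2019.

\bibitem{JFB}
S.~Wu Fung, H.~Heaton, Q.~Li, D.~McKenzie, S.~Osher, and W.~Yin.
JFB: Jacobian-free backpropagation for implicit networks.
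In \emph{AAAI}, 2022.

\end{thebibliography}

\appendix

\section{Proof for Section~\ref{sec:bilevel}}\label{app:bilevel}

\begin{proof}[Proof of Corollary~\ref{cor:bilevel}]
We use the decomposition of \cite[Appendix~A]{BPV}. Put $M=J^{\OS}x_k(\theta)$
and omit the argument $\theta$. By the chain rule,
\[
 \nabla(g\circ\bar x)-M^T\nabla g(x_k)
 =(J_\theta\bar x-M)^T\nabla g(\bar x)
  +M^T\big(\nabla g(\bar x)-\nabla g(x_k)\big).
\]
Since $\|\nabla g\|\le l_g$, the first term has norm at most $l_g$ times the
right-hand side of \eqref{eq:main}. Since $\|M\|_\op\le L_F$, the second has norm
at most $L_Fl_\nabla e_k$.
\end{proof}

\end{document}
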